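# Optimal Sample Complexity for Learning Class-Based n-gram Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratos *et al.* (2014) proved that a spectral algorithm recovers the word classes of the Brown model from enough independent bigrams, provided that the transition matrix has full rank. We determine how much text is needed. Let $n$ be the vocabulary size, $u_*$ the smallest word probability, and $\gamma^2$ the smallest chi-square cost of merging two of the $m$ classes. We give a polynomial-time algorithm that recovers the clustering with probability $1-\delta$ from $O(\log(n/\delta)/(\gamma^2u_*))$ bigrams, and we prove a matching minimax lower bound. This improves the earlier bound by a factor of order at least $n/m$. It needs no assumption on rank, class sizes or word frequencies, and $m$ need not be known. The underlying theorem holds for an arbitrary sequence of classes, and it clusters the frequent words even when most words are rare. A second step classifies the rare words at a rate that is optimal for each individual model when $\delta$ is polynomially small.

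## 1 INTRODUCTION

The model of Brown *et al.* (1992) is a hidden Markov model in which each of $n$ word types belongs to exactly one of $m$ classes. The classes are usually fitted by a greedy heuristic. Stratos *et al.* (2014) gave a method with a guarantee, which embeds the words by a singular value decomposition (SVD) of a normalized bigram matrix $\Omega$ and clusters the embeddings. Their Theorem 5.2 and Appendix C together require a number of independent bigrams of order at least

$$\frac{\log(n/\delta)}{\sigma_m(\Omega)^2\,o_{\min}\,u_*}. \tag{1}$$

Here $\delta$ is the failure probability, $u_*$ is the smallest word probability, and $o_{\min}\le m/n$ is the smallest nonzero emission probability. For fixed $m$ this is at least quadratic in $n$. It is infinite when the transition matrix is singular.

We replace Eq. (1) by

$$\frac{\log(n/\delta)}{\gamma^2\,u_*}, \tag{2}$$

and show that Eq. (2) is minimax optimal up to an absolute constant. The *separation* $\gamma$ is never smaller than $\sigma_m(\Omega)$. It vanishes only when two classes can be merged without changing the distribution of the text. The algorithm has two steps:

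1. Randomly divide the tokens into targets and contexts, and form a normalized target–context matrix.
2. Cluster its rows with a weighted semidefinite relaxation of $k$-means (Figure 1).

Our main result, Theorem 5.1, is stronger than Eq. (2) in two respects. First, the hidden class sequence may be arbitrary, so the theorem covers class-based models of every order and makes no mixing assumption. Second, rare words do not obstruct the recovery of frequent ones. All words with at least a constant times $\log(n/\delta)/\gamma^2$ expected occurrences are clustered correctly, as long as such words carry a constant fraction of each class.

Section 2 reviews earlier work. Sections 3 and 4 fix the notation and the model. Section 5 gives the algorithms and their guarantees, and Section 6 gives the lower bounds.

## 2 BACKGROUND

### 2.1 GUARANTEES FOR THE BROWN MODEL AND ITS RELATIVES

The closest work after Stratos *et al.* (2014) concerns block Markov chains, which are essentially Brown models with uniform emissions. Sanders *et al.* (2020) showed that the path length needed for exact recovery has order $n\log n$. They keep $m$ and the transition matrix fixed, and assume classes of linear size and transition probabilities with bounded ratios. Jedra *et al.* (2023) extended this analysis to controlled chains whose emission probabilities within a class differ by a bounded factor. Neither paper covers growing $m$ or Zipfian frequencies. Both also give partial recovery rates for shorter paths, which we do not try to improve.

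Other work treats general low-rank chains. The row-wise bounds of Zhang and Wang (2020) involve the smallest nonzero singular value, the mixing time, and the non-uniformity of the chain. Duan *et al.* (2019) prove row-wise bounds on singular vectors when all states have probability of order $1/n$. Their guarantee for identifying anchor states needs a path of length at least of order $n^{3/2}m$. For matrices with independent entries and heterogeneous rows, Lyu *et al.* (2024) obtain exact clustering under a bounded condition number. We know of no earlier guarantee for the Brown model that is optimal uniformly in the number of classes and the word frequencies.

### 2.2 WARD'S COST AND CONVEX CLUSTERING

Our separation is Ward's merge cost in the chi-square geometry of a contingency table (see Greenacre, 1988). The relaxation is that of Peng and Wei (2007), with weights as in Xing and Jordan (2003) and a trace penalty as in Royer (2017).

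Lemma 5.1 is a proximity condition of the kind studied by Kumar and Kannan (2010), Awasthi and Sheffet (2012) and Li *et al.* (2020). Their conditions contain a factor that can grow with $m$, so we prove the weighted version that we need. The proof follows the primal comparison used by Royer (2017) and Giraud and Verzelen (2019).

Sample splitting followed by refinement is standard for block models (e.g., Lei and Zhu, 2014). The test in Section 5.4 adapts a robust Hellinger test of Baraud and Birgé (2018). Our contribution is the statistical analysis, which loses no factor for the number of classes, their imbalance, or the dependence between bigrams.

## 3 NOTATION

We write $[n]=\{1,\dots,n\}$, $[[\cdot]]$ for an indicator, and $e_x$ for a standard basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius norm is $\|\cdot\|_F$ and the semidefinite order is $\preceq$. Square roots are taken entrywise.

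Throughout, $2\le m\le n$, $0<\delta\le1/2$ and $L:=\log(n/\delta)$. The letter $A$ denotes a sufficiently large absolute constant, which may differ between statements. *With high probability* means except with probability at most $\delta/100$. Each use of this phrase comes from a union bound over $O(n^2)$ events of probability $O(e^{-c_0AL})$, with $c_0>0$ absolute. The tail inequalities (T1)–(T4) are stated in Appendix A.

## 4 BROWN MODEL DEFINITION

A Brown model consists of:

- a clustering $C:[n]\to[m]$;
- an initial distribution $\pi$ and transition probabilities $t(c'|c)$ on the classes;
- emission probabilities $o(x|c)$, positive exactly when $c=C(x)$.

The classes in a sentence form a Markov chain, and the words are emitted independently given the classes. We write $o_x=o(x|C(x))$ and $o(V|c)=\sum_{x\in V}o(x|c)$. We consider two ways of observing $N$ bigrams:

- **Setting I:** $N$ independent sentences of length two, as in Stratos *et al.* (2014, Appendix C).
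- **Setting II:** one sentence of length $N+1$, where the class chain is ergodic and $\pi$ is stationary. We write $\tau$ for its mixing time to total variation distance $1/8$.

Let $\bar D_{ab}=\pi(a)t(b|a)$. The word bigram probabilities are $B_{xx'}=o_xo_{x'}\bar D_{C(x)C(x')}$. Let $u$ and $v$ be the row and column sums of $B$, which we assume positive. Put

$$\Omega=\mathrm{diag}(u)^{-1/2}B\,\mathrm{diag}(v)^{-1/2},\qquad u_*=\min_x\min\{u_x,v_x\}.$$

The separation is defined for any nonnegative $m\times m$ matrix $D$ with positive row and column sums. Form the table $K=[D,D^\top]$, whose columns are indexed by pairs $k=(j,c)$ of a direction and a class:

$$K_{a,(+1,c)}=D_{ac},\qquad K_{a,(-1,c)}=D_{ca}.$$

Denote its row and column sums by $K_{a+}$ and $K_{+k}$. Note that $K_{a+}=K_{+(+1,a)}+K_{+(-1,a)}$. The *profile* of class $a$ is the distribution $p_a(k)=K_{ak}/K_{a+}$.

**Definition 4.1.** *The separation of $D$ is $\gamma(D)=\min_{a\ne b}\gamma_{ab}$, where*

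$$\gamma_{ab}^2=\Big(\frac1{K_{a+}}+\frac1{K_{b+}}\Big)^{-1}\sum_k\frac{(p_a(k)-p_b(k))^2}{K_{+k}}.$$

*The separation of a Brown model is $\gamma=\gamma(\bar D)$.*

Rescaling $D$ does not change its separation. The next lemma compares Eq. (1) with Eq. (2).

**Lemma 4.1.** $\gamma\ge\sigma_m(\Omega)$.

*Proof.* Let $\alpha,\beta$ be the row and column sums of $\bar D$, and let $\Lambda=\mathrm{diag}(\alpha)^{-1/2}\bar D\,\mathrm{diag}(\beta)^{-1/2}$. With $O_{xc}=o(x|c)$, we have $\Omega=\sqrt O\Lambda\sqrt O^\top$. Since $\sqrt O$ has orthonormal columns, $\sigma_m(\Lambda)=\sigma_m(\Omega)$. For $r=e_a/K_{a+}-e_b/K_{b+}$, the sum in Definition 4.1 equals

$$\|\Lambda^\top\mathrm{diag}(\alpha)^{1/2}r\|^2+\|\Lambda\,\mathrm{diag}(\beta)^{1/2}r\|^2\ge\sigma_m(\Omega)^2\sum_c(\alpha_c+\beta_c)r_c^2 .$$

The last sum is $1/K_{a+}+1/K_{b+}$. $\square$

A symmetric parametrization will also be useful. Let $\omega_x=(u_x+v_x)/2$, let $\omega(c)$ be the total of $\omega_x$ over class $c$, and let $Q(a,b)=\bar D_{ab}/(\omega(a)\omega(b))$. Then

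$$B_{xx'}=\omega_x\omega_{x'}Q(C(x),C(x')),\quad p_a(+1,c)=\tfrac12\omega(c)Q(a,c),\quad p_a(-1,c)=\tfrac12\omega(c)Q(c,a). \tag{3}$$

If $\gamma_{ab}=0$, then $a$ and $b$ have equal rows and equal columns in $Q$. Merging them leaves $B$ unchanged, and $B$ determines the law of the text in both settings. So $\gamma>0$ is necessary when $m$ is unknown. Full rank is not necessary: three equally likely classes with $Q(a,b)=1+(a-2)(b-2)$ have $\sigma_3(\Omega)=0$ and $\gamma>0$.

## 5 CLUSTERING UNDER THE BROWN MODEL

### 5.1 AN OVERVIEW OF THE APPROACH

The factor $1/o_{\min}$ in Eq. (1) arises because the error in a single row is bounded by the spectral norm of the whole error matrix. We use the spectral norm only to bound the total scatter within classes. For a single word, we need only its error along the $m-1$ directions that join its class mean to the other class means.

These directions depend on the data. We handle this by ensuring that no token is both a target and a context. After conditioning on the contexts and the word counts, the empirical class means can be held fixed while each word receives a uniformly random subset of the contexts of its class. The required error bound is then a scalar inequality for sampling without replacement.

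> **Input:** a corpus with $N$ bigrams; threshold $\kappa$; confidence $\delta$.
> **Output:** a set $F$ of words and a clustering of $F$.
>
> 1. Independently for each position $i$, mark $i$ with probability $1/2$ and draw a uniform direction $j_i\in\{-1,+1\}$. *Keep* $i$ if it is marked and $i+j_i$ is an unmarked position of the same sentence. Its *context* is $Y_i=(j_i,X_{i+j_i})$, where $X_i$ is the word at position $i$.
> 2. Let $\hat B_{xy}$ be the number of kept $i$ with $X_i=x$ and $Y_i=y$. Set
> $$w_x=\sum_y\hat B_{xy},\qquad \hat v_y=\kappa+\sum_{x\in[n]}\hat B_{xy},\qquad F=\{x:w_x\ge\kappa\}.$$
> For $x\in F$, let $s_x=\sqrt{w_x}$ and $\hat\Omega_{xy}=\hat B_{xy}/\sqrt{w_x\hat v_y}$.
> 3. With $\lambda=208L/\kappa$, find $\hat P\in\mathbb R^{F\times F}$ maximizing
> $$\Phi(P)=\langle\hat\Omega\hat\Omega^\top-\lambda I,\,P\rangle\quad\text{subject to}\quad P\succeq0,\quad P_{xx'}\ge0,\quad Ps=s.$$
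> 4. Join $x$ and $x'$ if $\hat P_{xx'}>1/(2N)$, and return the connected components.

Figure 1: Clustering the frequent words.

### 5.2 RECOVERY FOR AN ARBITRARY CLASS SEQUENCE

In this subsection the sentence boundaries and the classes $c_1,c_2,\dots$ are fixed and arbitrary. The words $X_i\sim o(\cdot|c_i)$ are independent. Let $D_{ab}$ count the bigrams with classes $(a,b)$, assume that $D$ has positive row and column sums, and let $K=[D,D^\top]$. Define

$$f_x=o_x\min\{K_{+(+1,C(x))},\,K_{+(-1,C(x))}\}.$$

This is the expected number of occurrences of $x$ with a predecessor or with a successor, whichever is smaller.

**Theorem 5.1.** *Let $V=\{x:f_x\ge8\kappa\}$ and $\theta=\min_co(V|c)$. Suppose that*

$$\kappa\,\theta^2\,\gamma(D)^2\ge A\log(n/\delta).$$

*Then, with probability at least $1-\delta$, the algorithm in Figure 1 returns a set $F\supseteq V$ and exactly the clustering that $C$ induces on $F$. The algorithm can be implemented in polynomial time.*

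The proof uses two lemmas. For $x\in F$, let $z_x$ be row $x$ of $\hat\Omega$ divided by $s_x$. Let $F_a$ be the set of words of $F$ in class $a$, and put

$$W_a=\sum_{x\in F_a}w_x,\qquad \mu_a=\frac1{W_a}\sum_{x\in F_a}w_xz_x,\qquad \xi_x=z_x-\mu_{C(x)},\qquad d_{ab}=\|\mu_a-\mu_b\|.$$

Let $P^*_{xx'}=[[C(x)=C(x')]]\,s_xs_{x'}/W_{C(x)}$. This is a feasible orthogonal projection. Its normalized rows are equal within a class and orthogonal across classes. When $\hat P=P^*$, they therefore give an embedding with the distance property in Theorem 5.2 of Stratos *et al.* (2014).

The first lemma gives conditions under which the program finds $P^*$.

**Lemma 5.1.** *Suppose that every $F_a$ is nonempty and that, for all $a\ne b$,*

- *(a) $\sum_{x\in F}w_x\xi_x\xi_x^\top\preceq(\lambda/2)I$;*
- *(b) $d_{ab}^2\ge4\lambda(1/W_a+1/W_b)$;*
- *(c) $\langle\xi_x,\mu_a-\mu_b\rangle\ge-d_{ab}^2/8$ for all $x\in F_a$.*

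*Then every feasible $P$ satisfies $\Phi(P^*)-\Phi(P)\ge(\lambda/2)\|P-P^*\|_F^2$.*

*Proof.* The matrix $R_{xx'}=s_xs_{x'}P_{xx'}$ is symmetric and nonnegative, with row sums $w_x$. In sums over $x,x'$ we write $a=C(x)$ and $b=C(x')$. Define

$$\ell_1:=m-\langle P^*,P\rangle=\frac12\sum_{x,x':\,a\ne b}R_{xx'}\Big(\frac1{W_a}+\frac1{W_b}\Big),\qquad \ell_2:=\langle I-P^*,P\rangle .$$

Both are nonnegative, and $\mathrm{tr}\,P=m-\ell_1+\ell_2$.

Let $E$ have rows $s_x\xi_x$. Expanding $\sum R_{xx'}\langle z_x,z_{x'}\rangle$ and using $\sum_{x\in F_a}w_x\xi_x=0$ gives

$$\langle\hat\Omega\hat\Omega^\top,P\rangle=\sum_cW_c\|\mu_c\|^2-\sum_{x,x'}R_{xx'}\Big(\frac{d_{ab}^2}2+2\langle\xi_x,\mu_a-\mu_b\rangle\Big)+\langle EE^\top,P\rangle .$$

By (c) and then (b), the middle sum is at least $\frac14\sum R_{xx'}d_{ab}^2\ge2\lambda\ell_1$. Since $P^*E=0$, condition (a) gives $EE^\top\preceq(\lambda/2)(I-P^*)$, so the last term is at most $\lambda\ell_2/2$. Both of these terms vanish at $P=P^*$. Including the trace penalty, we obtain

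$$\Phi(P^*)-\Phi(P)\ge\lambda\ell_1+\lambda\ell_2/2 .$$

A nonnegative matrix that fixes a positive vector has spectral radius one. Hence $0\preceq P\preceq I$, and

$$\|P-P^*\|_F^2\le\mathrm{tr}\,P+m-2\langle P^*,P\rangle=\ell_1+\ell_2.\qquad\square$$

The second lemma turns the separation into a bounded test of small variance. Its bounds do not depend on how unbalanced the classes are.

**Lemma 5.2.** *For any table $K$ as in Section 4 and any $a\ne b$, define*

$$h=\Big(\frac1{K_{a+}}+\frac1{K_{b+}}\Big)^{-1},\qquad g(k)=h\,\frac{p_a(k)-p_b(k)}{K_{+k}},\qquad \bar g_c=\sum_kp_c(k)g(k).$$

*Then $|g|\le1$, $\ \bar g_a-\bar g_b=\gamma_{ab}^2\le 2$, and*

$$\sum_kK_{+k}\,g(k)^2=h\gamma_{ab}^2,\qquad \sum_kp_c(k)g(k)^2\le\gamma_{ab}^2\quad\text{for }c\in\{a,b\}.$$

*Proof.* The two identities restate Definition 4.1. For $c\in\{a,b\}$ we have $0\le p_c(k)/K_{+k}\le1/K_{c+}\le1/h$, which gives the inequalities. $\square$

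*Proof of Theorem 5.1.* We verify the hypotheses of Lemma 5.1 in four steps.

Let $I_a$ be the set of kept positions of class $a$. For kept $i$, let $\phi_i=e_{Y_i}/\sqrt{\hat v_{Y_i}}$. Then $z_x$ is the average of $\phi_i$ over the kept occurrences of $x$, and

$$\|\phi_i\|^2\le1/\kappa,\qquad\sum_{i\text{ kept}}\phi_i\phi_i^\top\preceq I. \tag{4}$$

**Step 1: counts.** If $i$ and $i+j$ are adjacent in a sentence, then $i$ is kept with direction $j$ with probability $1/8$. So $w_x$ has mean $\bar w_x=o_xK_{C(x)+}/8\ge f_x/4$. For $x\in V$, the count of the context $(j,x)$ has mean $o_xK_{+(j,C(x))}/8\ge\kappa$. Since $\kappa\ge AL/2$, inequality (T2) shows that with high probability

$$w_x\ge\bar w_x/2\ \text{ whenever }\bar w_x\ge\kappa,\qquad \hat v_{(j,x)}\le o_xK_{+(j,C(x))}\ \text{ whenever }x\in V. \tag{5}$$

Put $\nu_x=\max\{\kappa,\bar w_x\}$. Eq. (5) implies

$$V\subseteq F,\qquad w_x\ge\nu_x/2\ \text{ for }x\in F,\qquad W_a\ge\theta K_{a+}/16. \tag{6}$$

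In particular every $F_a$ is nonempty.

**Step 2: condition (a).** Let $\mathcal G$ be the information consisting of all marks, all directions, and the words at unmarked positions. It determines the sets $I_a$ and the vectors $\phi_i$. Given $\mathcal G$, the words at kept positions are still independent with laws $o(\cdot|c_i)$. Expectations in this step are conditional on $\mathcal G$.

Let $\rho_a$ be the average of $\phi_i$ over $I_a$. Put $\psi_i=\phi_i-\rho_{c_i}$ and $\zeta_i=e_{X_i}/\sqrt{\nu_{X_i}}$. The $\psi_i$ sum to zero within each class, and $\mathbf E\zeta_i$ depends only on $c_i$. Therefore

$$S:=\sum_{i\text{ kept}}\zeta_i\psi_i^\top=\sum_{i\text{ kept}}(\zeta_i-\mathbf E\zeta_i)\psi_i^\top$$

is a sum of independent centered $n\times2n$ matrices. Each of $\psi_i$ and $\zeta_i-\mathbf E\zeta_i$ is a difference of two nonnegative vectors of norm at most $\kappa^{-1/2}$. So each summand has norm at most $2/\kappa$.

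We have $\sum_{i\in I_a}\|\psi_i\|^2\le|I_a|/\kappa\le K_{a+}/\kappa$, and Eq. (4) gives $\sum_i\psi_i\psi_i^\top\preceq I$. The two variance matrices are thus bounded by

$$\sum_i\|\psi_i\|^2\,\mathbf E\zeta_i\zeta_i^\top\preceq\mathrm{diag}\Big(\frac{o_xK_{C(x)+}}{\kappa\nu_x}\Big)\preceq\frac8\kappa I,\qquad\sum_i\mathbf E\|\zeta_i\|^2\,\psi_i\psi_i^\top\preceq\frac1\kappa I .$$

Apply (T3) with $r^2=52L/\kappa\le1$. It gives $\|S\|^2\le52L/\kappa=\lambda/4$, except with probability $3ne^{-3L}\le3\delta/16$.

For $x\in F$, row $x$ of $S$ is $w_x(z_x-\rho_{C(x)})/\sqrt{\nu_x}$. Scatter is smallest about the weighted mean, so Eq. (6) yields

$$\sum_{x\in F}w_x\xi_x\xi_x^\top\preceq\sum_{x\in F}w_x(z_x-\rho_{C(x)})(z_x-\rho_{C(x)})^\top\preceq2S^\top S\preceq\frac\lambda2I .$$

**Step 3: condition (b).** In this step we do not condition on $\mathcal G$. Fix $a\ne b$ and take $g,h$ from Lemma 5.2. Lift $g$ to word contexts by

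$$G(j,x')=g(j,C(x'))\,\frac{[[x'\in V]]}{o(V|C(x'))}.$$

Then $|G|\le1/\theta$. If $x'$ is emitted from class $c'$, then $G(j,x')$ has mean $g(j,c')$ and second moment at most $g(j,c')^2/\theta$.

For a word $x$ of class $c\in\{a,b\}$, let

$$Z_i=[[i\text{ is kept},\,X_i=x]]\,(G(Y_i)-\bar g_c).$$

We have $\sum_i\mathbf EZ_i=\frac{o_x}8\sum_kK_{ck}(g(k)-\bar g_c)=0$. Lemma 5.2 gives $\sum_i\mathbf EZ_i^2\le\nu_x\gamma_{ab}^2/\theta$ and $|Z_i|\le2/\theta$. By (T2),

$$\Pr\Big(\Big|\sum_iZ_i\Big|>\nu_x\gamma_{ab}^2/8\Big)\le6\exp(-\theta\kappa\gamma_{ab}^2/1216).$$

With high probability none of these deviations occurs, for any $a$, $b$ and $x$.

Assume this and Eq. (5), and define the vector $q$ by $q_y=\sqrt{\hat v_y}\,G(y)$. For $x\in F_c$, Eq. (6) gives

$$|\langle q,z_x\rangle-\bar g_c|=\frac{|\sum_iZ_i|}{w_x}\le\frac{\gamma_{ab}^2}4 .$$

Averaging over $F_a$ and $F_b$ shows that $\langle q,\mu_a-\mu_b\rangle\ge\gamma_{ab}^2/2$. By Eq. (5),

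$$\|q\|^2\le\frac1\theta\sum_kK_{+k}\,g(k)^2=\frac{h\gamma_{ab}^2}\theta .$$

Cauchy–Schwarz and the last part of Eq. (6) now give

$$d_{ab}^2\ge\frac{\theta\gamma_{ab}^2}{4h}\ge\frac{\theta^2\gamma_{ab}^2}{64}\Big(\frac1{W_a}+\frac1{W_b}\Big).$$

This implies (b) when $A$ is large enough.

**Step 4: condition (c).** Condition on $\mathcal G$, on all counts $w_x$, and on the sets $J_c=\{i\in I_c:X_i\in F\}$. This determines $F$, each $W_c=|J_c|$, and each $\mu_c$, which is the average of $\phi_i$ over $J_c$. It therefore determines whether all $F_c$ are nonempty and (b) holds. Suppose that they are and it does.

Given $\mathcal G$, the words on $I_a$ are independent and identically distributed. Hence all arrangements consistent with the conditioning are equally likely. In particular, the positions of a word $x\in F_a$ form a uniformly random subset of $J_a$ of size $w_x$.

Fix $b\ne a$, and put

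$$\hat h=(1/W_a+1/W_b)^{-1},\qquad\Gamma=\hat h\,d_{ab}^2\ge4\lambda,\qquad r_i=\hat h\,\langle\phi_i,\mu_a-\mu_b\rangle .$$

For every class $c$,

$$\langle\phi_i,\mu_c\rangle=\frac{|\{i'\in J_c:Y_{i'}=Y_i\}|}{W_c\,\hat v_{Y_i}}\in[0,1/W_c],$$

so $|r_i|\le1$. By Eq. (4), the average of $r_i^2$ over $J_a$ is at most $\hat h^2d_{ab}^2/W_a\le\Gamma$.

The quantity $\hat h\langle\xi_x,\mu_a-\mu_b\rangle$ is the average of $r_i$ over the positions of $x$ minus its average over $J_a$. By (T1) for sampling without replacement, it is below $-\Gamma/8$ with probability at most

$$\exp\Big(-\frac{w_x\Gamma^2/64}{2\Gamma+\Gamma/6}\Big)\le\exp\Big(-\frac{6\kappa\cdot4\lambda}{832}\Big)=e^{-6L}.$$

A union bound over $x$ and $b$ costs at most $n^2e^{-6L}\le\delta/100$.

**Conclusion.** The four failure probabilities sum to less than $\delta$. Outside these events, Lemma 5.1 shows that $P^*$ is the unique maximizer. Each bigram supplies at most one kept position, so $W_a\le N$ and every nonzero entry of $P^*$ is at least $1/N$. The output is therefore correct.

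By Lemma 5.1, any feasible point within $\lambda/(32N^2)$ of the optimal value is within $1/(4N)$ of $P^*$ in every entry, and gives the same output. The feasible set is bounded and has the explicit relative interior point $(I+ss^\top/\|s\|^2)/2$. The ellipsoid method thus reaches the required accuracy in polynomial time. $\square$

### 5.3 ESTIMATION FROM SAMPLES

We now let the Brown model generate the classes. For exact recovery, $\kappa$ can be chosen from the data. Let $\hat f$ be the smallest row or column sum of the $n\times n$ matrix of all observed bigram counts.

**Theorem 5.2.** *In Setting I or II, suppose that*

$$N\ge\frac{A\log(n/\delta)}{\gamma^2u_*}.$$

*In Setting II suppose also that $N\ge A\tau\log(n/\delta)/\min_c\pi(c)$. Run Figure 1 with confidence $\delta/6$ and with $\kappa$ the largest power of two not exceeding $\hat f/16$. With probability at least $1-\delta$, it returns the correct clustering of all $n$ words.*

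The proof is in Appendix B. The algorithm receives only the corpus, the vocabulary and $\delta$. By Lemma 4.1, Eq. (1) exceeds Eq. (2) by the factor

$$\frac{\gamma^2}{\sigma_m(\Omega)^2\,o_{\min}}\ge\frac nm .$$

In Setting II the mixing time enters only through a separate condition, which ensures that each *class* is visited at about its stationary rate. It multiplies neither $1/u_*$ nor $1/\gamma^2$.

### 5.4 CLUSTERING RARE WORDS

Once the frequent words are clustered, they can serve as labeled contexts for the others. The relevant quantity is then the Hellinger distance between the profiles of $\bar D$:

$$H_{ab}=\|\sqrt{p_a}-\sqrt{p_b}\|,\qquad H_a=\min_{b\ne a}H_{ab}.$$

Lemma 5.2 and Cauchy–Schwarz give $\gamma_{ab}^2=\sum_k(p_a(k)-p_b(k))g(k)\le2H_{ab}\gamma_{ab}$, so $H_{ab}\ge\gamma_{ab}/2$. The gap can be large. If all $\pi(c)$ and $t(c'|c)$ have order $1/m$, the definitions give $H_{ab}^2\asymp m\gamma_{ab}^2$.

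> **Input:** $2N$ sentences of length two; threshold $\kappa$; confidence $\delta$.
> **Output:** a clustering of $[n]$.
>
> 1. Run Figure 1 on the first $N$ sentences with confidence $\delta/2$.
> 2. In each remaining sentence, choose one of the two words uniformly as the target. Give it the label $(j,c)$ if the other word lies in direction $j$, belongs to $F$, and was put in cluster $c$. Otherwise give it a blank label.
> 3. For each nonblank label $k$, let $\hat q_a(k)$ be its relative frequency among all targets in cluster $a$ of $F$. Define
> $$\psi_{ab}=\frac{\sqrt{\hat q_a}-\sqrt{\hat q_b}}{\sqrt{\hat q_a}+\sqrt{\hat q_b}},$$
> with value $0$ at the blank label and wherever the denominator vanishes.
> 4. Assign $x\notin F$ to $a$ if, for every $b\ne a$, the average of $\psi_{ab}$ over the labels of $x$ exceeds $\langle\psi_{ab},\hat q_a+\hat q_b\rangle/2$. If there is no such $a$, assign $x$ arbitrarily.

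Figure 2: Extending the clustering to rare words.

Let $u_{1/2}$ be the largest number such that every class puts at least half of its emission probability on words with $\min\{u_x,v_x\}\ge u_{1/2}$.

**Theorem 5.3.** *In Setting I with $2N$ sentences, suppose that $AL/\gamma^2\le\kappa\le Nu_{1/2}/16$ and that*

$$N\,H_{C(x)}^2\,\min\{\omega_x,\ \omega(C(x))/m\}\ge AL\qquad\text{for every word }x.$$

*Then Figure 2 returns the correct clustering with probability at least $1-\delta$.*

The proof is in Appendix C. If each class has at least $m$ words, its rarest word satisfies $\omega_x\le\omega(C(x))/m$. The required sample size, with a suitable $\kappa$, then has order

$$\frac{L}{\gamma^2u_{1/2}}+\max_x\frac{L}{\omega_xH_{C(x)}^2}. \tag{7}$$

## 6 LOWER BOUNDS

Both arguments in this section use standard reductions to hypothesis testing (Tsybakov, 2009, Chapter 2). They apply to all algorithms, including randomized and computationally unbounded ones.

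### 6.1 OPTIMALITY IN THE WORST CASE

**Theorem 6.1.** *Let $2\le m\le n/2$, $0<\gamma_0\le1/2$, $0<p\le1/(4n)$ and $\delta\le1/8$. There is a family of stationary Brown models with $n$ words, $m$ classes, $u_*=p$, $\gamma=\sigma_m(\Omega)=\gamma_0$ and $\tau\le3$ for which the following holds. In either setting, an algorithm that recovers the clustering with probability at least $1-\delta$ on every member needs*

$$N\ge\frac{\log(n/\delta)}{512\,\gamma_0^2\,p}.$$

*Proof.* If $m=2$, take $\pi=(1/2,1/2)$. Otherwise take $\pi(1)=\pi(2)=1/4$ and share the remaining mass equally. Let $M$ be the $m\times m$ identity matrix with its leading $2\times2$ block replaced by

$$\begin{pmatrix}\frac12+\gamma_0&\frac12-\gamma_0\\ \frac12-\gamma_0&\frac12+\gamma_0\end{pmatrix},$$

and set $t(c'|c)=(\pi(c')+M_{cc'})/2$.

This chain is reversible with respect to $\pi$. It restarts from $\pi$ with probability $1/2$ at each step, so $\tau\le3$. Its eigenvalues are $1$, $\gamma_0$, and $1/2$ with multiplicity $m-2$. Thus $\sigma_m(\Omega)=\gamma_0$. The eigenvector for $\gamma_0$ is $e_1-e_2$, so the proof of Lemma 4.1 gives equality for the pair $(1,2)$. Hence $\gamma=\gamma_0$.

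Give each class one heavy word. Divide the other $n-m$ words, called light, as evenly as possible between classes 1 and 2, each with unigram probability $p$. The light words of a class have total mass at most $1/8$. Every heavy word therefore has probability at least $p$. Call this model $0$.

Form $r=\lfloor(n-m)/2\rfloor\ge n/8$ disjoint pairs of light words, each with one word from either class. Model $\ell\in[r]$ exchanges the classes of the two words in pair $\ell$. The $r+1$ clusterings are distinct, and the unigram probabilities are the same in all models.

In Eq. (3) we have $Q\ge1/2$. An exchange alters $Q(C(x),C(x'))$ by at most $4\gamma_0$, and only on pairs with total weight $\sum\omega_x\omega_{x'}\le4p$. The bigram laws therefore satisfy

$$\mathrm{KL}(B^{(\ell)}\|B^{(0)})\le\chi^2(B^{(\ell)}\|B^{(0)})\le128\,p\gamma_0^2 .$$

The words form a Markov chain and the marginals agree. By the chain rule, the divergence between the laws of the corpus is at most $128Np\gamma_0^2$ in both settings.

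Under model $0$, some clustering $\ell\in[r]$ is output with probability at most $\delta/r$. Under model $\ell$ it is output with probability at least $1-\delta$. Data processing gives

$$128Np\gamma_0^2\ge(1-\delta)\log(r/\delta)-\log2\ge\tfrac12\log(r/\delta)\ge\tfrac14\log(n/\delta),$$

where we used $r/\delta\ge8$ and $n\le8r$. $\square$

Theorems 5.2 and 6.1 thus identify the minimax sample complexity jointly in $n$, $\delta$, $u_*$ and $\gamma$, for every $m\le n/2$. The same conclusion holds with $\sigma_m(\Omega)$ in place of $\gamma$.

### 6.2 OPTIMALITY FOR EACH MODEL

**Theorem 6.2.** *Take any Brown model, any $\delta<1/4$, and any word $x$ with $\omega_x\le\min_c\omega(c)/24$. There is another Brown model, whose clustering differs only at $x$, such that an algorithm succeeding on both with probability at least $1-\delta$ in Setting I needs*

$$N\ge\frac{\log(1/(4\delta))}{48\,\omega_xH_{C(x)}^2}.$$

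*Proof.* Let $a=C(x)$, choose $b$ with $H_{ab}=H_a$, and let $C'$ move $x$ to $b$. Class $a$ remains nonempty. Define $\tilde B$ by Eq. (3) with $C'$ in place of $C$, and normalize it to a probability matrix $B'$. This is the bigram law of a Brown model with clustering $C'$ and emissions proportional to $\omega$.

Write $\eta=\sqrt Q$. By Eq. (3),

$$2H_a^2=\sum_c\omega(c)\big[(\eta_{ac}-\eta_{bc})^2+(\eta_{ca}-\eta_{cb})^2\big].$$

The off-diagonal entries in row $x$ and column $x$ contribute at most $2\omega_xH_a^2$ to $\|\sqrt B-\sqrt{\tilde B}\|_F^2$. The diagonal entry contributes

$$\omega_x^2(\eta_{aa}-\eta_{bb})^2\le2\omega_x\big[\omega(a)(\eta_{aa}-\eta_{ba})^2+\omega(b)(\eta_{ba}-\eta_{bb})^2\big]\le4\omega_xH_a^2 .$$

Normalizing a vector at most doubles its distance from a unit vector. Hence $\|\sqrt B-\sqrt{B'}\|_F^2\le24\omega_xH_a^2\le1$, and

$$\rho:=\langle\sqrt B,\sqrt{B'}\rangle\ge1-12\omega_xH_a^2\ge e^{-24\omega_xH_a^2}.$$

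By Le Cam's inequality, the two error probabilities of any test from $N$ samples sum to at least $\rho^{2N}/2$. This sum must be at most $2\delta$. $\square$

For $\delta$ polynomially small in $n$, each such word's contribution to the second term of Eq. (7) is therefore unavoidable.

As an example, suppose that each class has $n/m$ words with Zipfian emissions, so that its $i$-th word has probability proportional to $1/i$. Suppose also that all $\pi(c)$ and $t(c'|c)$ have order $1/m$, that $m\le n^{1/3}$, and that $\delta=1/n$. With $H=\min_aH_a$, we have

$$u_*\asymp\frac1{n\log n},\qquad u_{1/2}\asymp\frac1{\sqrt{nm}\,\log n},\qquad H^2\asymp m\gamma^2 .$$

Eq. (7) and Theorem 6.2 then both have order $n\log^2n/H^2$, for every such model. Eq. (1) has order at least $n^2\log^3n/H^2$.

## 7 CONCLUSION

The minimax sample complexity of recovering Brown classes is $\Theta(\log(n/\delta)/(\gamma^2u_*))$, and it is attained in polynomial time without a rank condition or knowledge of $m$. The frequent words can be clustered for an arbitrary class sequence, however rare the remaining words are.

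These results are theoretical. The constants are large, and a semidefinite program costs much more than a sparse SVD. We have not shown that the original SVD algorithm attains Eq. (2), and finding an equally fast method that does is a natural next step. Theorems 5.3 and 6.2 are proved only for independent bigrams.

## A TAIL INEQUALITIES

**(T1)** Let $M$ be the final value of a martingale started at zero, with increments at most $b$ in absolute value and predictable quadratic variation $\langle M\rangle$. Then (Freedman, 1975)

$$\Pr(M\ge r,\ \langle M\rangle\le s^2)\le\exp\Big(-\frac{r^2}{2s^2+2br/3}\Big).$$

For independent summands this is Bernstein's inequality. It also holds for a centered sum sampled without replacement, with $s^2$ at least the sample size times the population variance. Indeed, the moment generating function of such a sum is at most that for sampling with replacement (Hoeffding, 1963, Theorem 4).

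**(T2)** Suppose that independent random variables are attached to the positions, and that $Z_i$ depends only on those at $i-1$, $i$ and $i+1$. If $|Z_i|\le b$ and $\sum_i\mathbf EZ_i^2\le s^2$, then

$$\Pr\Big(\Big|\sum_i(Z_i-\mathbf EZ_i)\Big|\ge r\Big)\le6\exp\Big(-\frac{r^2}{18s^2+4br}\Big).$$

This follows by applying (T1), with deviation $r/3$, to each residue class modulo 3.

**(T3)** Let $S_i$ be independent centered $d_1\times d_2$ matrices with $\|S_i\|\le b$. If $\|\sum_i\mathbf ES_iS_i^\top\|$ and $\|\sum_i\mathbf ES_i^\top S_i\|$ are at most $s^2$, then (Tropp, 2012, Theorem 1.6)

$$\Pr\Big(\Big\|\sum_iS_i\Big\|\ge r\Big)\le(d_1+d_2)\exp\Big(-\frac{r^2}{2s^2+2br/3}\Big).$$

**(T4)** Consider a stationary ergodic chain with mixing time $\tau$. The number of visits to $c$ in $N$ consecutive steps differs from $N\pi(c)$ by more than $N\pi(c)/2$ with probability $O(\exp(-N\pi(c)/(288\tau)))$, where the implied constant is absolute (Chung *et al.*, 2012).

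## B PROOF OF THEOREM 5.2

We first show that the realized class bigram counts $D$ inherit the separation of the model.

**Lemma B.1.** *Let $\beta$ be the smallest row or column sum of $\bar D$. Suppose that $N\beta\gamma^2\ge AL$ and, in Setting II, that $N\beta\ge A\tau L$. With high probability, every row and column sum of $D$ is within a factor 2 of its mean, and $\gamma(D)\ge\gamma/4$.*

*Proof.* The claim about the sums follows from (T1) in Setting I and from (T4) in Setting II.

Let $K$ and $K'$ be the tables of $N\bar D$ and $D$. Fix $a\ne b$, and take $g,h$ from Lemma 5.2 applied to $K$. We claim that with high probability, for all such pairs and all $c\in\{a,b\}$,

$$\Big|\sum_kK'_{ck}\,(g(k)-\bar g_c)\Big|\le\gamma_{ab}^2K_{c+}/8. \tag{8}$$

In Setting I, a sentence with classes $(C_1,C_2)$ contributes

$$[[C_1=c]]\,(g(+1,C_2)-\bar g_c)+[[C_2=c]]\,(g(-1,C_1)-\bar g_c)$$

to the sum. These contributions are independent, centered and bounded by 4. Their total variance is at most $2K_{c+}\gamma_{ab}^2$. So (T1) gives Eq. (8).

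In Setting II, let $\bar g_c^\pm=2\sum_{c'}p_c(\pm1,c')g(\pm1,c')$, so that $\bar g_c=(\bar g_c^++\bar g_c^-)/2$. Define

$$M^+=\sum_{i=1}^N[[C_i=c]]\,(g(+1,C_{i+1})-\bar g_c^+),\qquad M^-=\sum_{i=2}^{N+1}[[C_i=c]]\,(g(-1,C_{i-1})-\bar g_c^-).$$

The numbers of visits to $c$ in these two ranges differ by at most one. Hence the sum in Eq. (8) differs from $M^++M^-$ by at most $1\le\gamma_{ab}^2K_{c+}/24$.

The sum $M^+$ is a martingale for the chain, and $M^-$ is one for the time-reversed chain. Their increments are bounded by 2, and each visit to $c$ adds at most $2\gamma_{ab}^2$ to the predictable variation. On the event already established for the row and column sums, each range contains at most $2N\pi(c)=K_{c+}$ visits. By (T1), $|M^\pm|\le\gamma_{ab}^2K_{c+}/24$ with high probability. This proves Eq. (8).

Let $p'_c$ be the profiles of $K'$. Since $K'_{c+}\ge K_{c+}/2$, Eq. (8) gives $\langle p'_a-p'_b,g\rangle\ge\gamma_{ab}^2/2$. Also $\sum_kK'_{+k}g(k)^2\le2h\gamma_{ab}^2$. By Cauchy–Schwarz,

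$$\sum_k\frac{(p'_a(k)-p'_b(k))^2}{K'_{+k}}\ge\frac{\gamma_{ab}^2}{8h}.$$

Multiplying by $(1/K'_{a+}+1/K'_{b+})^{-1}\ge h/2$ completes the proof. $\square$

*Proof of Theorem 5.2.* Since $\beta\ge u_*$, Lemma B.1 applies. Condition on a class sequence that satisfies its conclusions. Then $f_*:=\min_xf_x\ge Nu_*/2$.

The $2n$ counts that define $\hat f$ are now binomial, and the smallest of their means is $f_*$. By (T1), $f_*/2\le\hat f\le2f_*$ with high probability. In that case $\kappa$ is one of the three powers of two in $(f_*/64,f_*/8]$.

For each of these three values, $V=[n]$, $\theta=1$, and $\kappa\gamma(D)^2\ge Nu_*\gamma^2/2048$. Since $\log(6n/\delta)\le3L$, Theorem 5.1 applies to each value with failure probability $\delta/6$. A union bound finishes the proof. $\square$

## C PROOF OF THEOREM 5.3

Since $\beta\ge u_{1/2}$, Lemma B.1 applies to the first $N$ sentences. On its event, every word with $\min\{u_x,v_x\}\ge u_{1/2}$ has $f_x\ge Nu_{1/2}/2\ge8\kappa$. Thus $\theta\ge1/2$. By Theorem 5.1, except with further probability $\delta/2$, the first step clusters $F$ correctly and $o(F|c)\ge1/2$ for all $c$. Condition on such an outcome.

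In the remaining sentences, the target is $x$ with probability $\omega_x$. Given all targets, the labels are independent. A target of class $a$ receives the nonblank label $(j,c)$ with probability

$$q_a(j,c)=p_a(j,c)\,o(F|c).$$

It follows that $\|\sqrt{q_a}-\sqrt{q_b}\|\ge H_{ab}/\sqrt2$.

Since $H_a^2\le2$, we have $N\omega_x\ge AL/2$. With high probability, each word $x$ is therefore a target at least $N\omega_x/2$ times. Condition on targets with this property. Then $\hat q_a$ is computed from $N_a\ge N\omega(a)/4$ labels.

By (T1), except with probability $\delta/100$, for all $a$ and $k$,

$$|\hat q_a(k)-q_a(k)|=O\Big(\sqrt{q_a(k)L/N_a}+L/N_a\Big),$$

with an implied constant independent of $A$. Treating the cases $q_a(k)\ge L/N_a$ and $q_a(k)<L/N_a$ separately gives $(\sqrt{\hat q_a(k)}-\sqrt{q_a(k)})^2=O(L/N_a)$. We sum over the $2m$ labels and use $N\omega(a)H_a^2\ge AmL$ to obtain

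$$\|\sqrt{\hat q_a}-\sqrt{q_a}\|\le H_a/20\qquad\text{for all }a. \tag{9}$$

Condition on estimates that satisfy Eq. (9). This does not affect the labels of words outside $F$. Fix $x\notin F$ of class $a$ and a class $b\ne a$. Write $\psi=\psi_{ab}$ and $\Delta=\|\sqrt{\hat q_a}-\sqrt{\hat q_b}\|$. By Eq. (9),

$$\Delta\ge H_{ab}/2,\qquad\|\sqrt{\hat q_a}-\sqrt{q_a}\|\le\Delta/10 .$$

The definition of $\psi$ gives $|\psi|\le1$, $\langle\psi,\hat q_a-\hat q_b\rangle=\Delta^2$ and $\|\psi\sqrt{\hat q_a}\|\le\Delta$, with products taken entrywise. Hence $\|\psi\sqrt{q_a}\|\le1.1\Delta$, and

$$|\langle\psi,q_a-\hat q_a\rangle|\le\|\sqrt{q_a}-\sqrt{\hat q_a}\|\cdot\|\psi(\sqrt{q_a}+\sqrt{\hat q_a})\|\le0.21\Delta^2 .$$

So, for a label of $x$, the mean of $\psi$ exceeds the threshold in Figure 2 by at least $\Delta^2/4$, and its variance is at most $1.21\Delta^2$. By (T1), the comparison with $b$ fails with probability at most $\exp(-c_0N\omega_xH_a^2)$ for an absolute $c_0>0$.

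With high probability, every word outside $F$ thus passes all comparisons for its true class. Because $\psi_{ba}=-\psi_{ab}$, no other class can also pass all of its comparisons. The failure probabilities sum to less than $\delta$. $\square$

## References

Awasthi, P. and Sheffet, O. (2012). Improved spectral-norm bounds for clustering. In *APPROX-RANDOM*.

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: General theory and applications. *Annals of Statistics*, **46**(6B).

Brown, P. F., deSouza, P. V., Mercer, R. L., Della Pietra, V. J., and Lai, J. C. (1992). Class-based n-gram models of natural language. *Computational Linguistics*, **18**(4).

Chung, K.-M., Lam, H., Liu, Z., and Mitzenmacher, M. (2012). Chernoff–Hoeffding bounds for Markov chains: Generalized and simplified. In *STACS*.

Duan, Y., Ke, Z. T., and Wang, M. (2019). State aggregation learning from Markov transition data. In *NeurIPS*.

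Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, **3**(1).

Giraud, C. and Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning*, **1**.

Greenacre, M. J. (1988). Clustering the rows and columns of a contingency table. *Journal of Classification*, **5**.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**(301).

Jedra, Y., Lee, J., Proutière, A., and Yun, S.-Y. (2023). Nearly optimal latent state decoding in block MDPs. In *AISTATS*.

Kumar, A. and Kannan, R. (2010). Clustering with spectral norm and the k-means algorithm. In *FOCS*.

Lei, J. and Zhu, L. (2014). A generic sample splitting approach for refined community recovery in stochastic block models. arXiv:1411.1469.

Li, X., Li, Y., Ling, S., Strohmer, T., and Wei, K. (2020). When do birds of a feather flock together? k-means, proximity, and conic programming. *Mathematical Programming*, **179**.

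Lyu, Z., Chen, L., and Gu, Y. (2024). Degree-heterogeneous latent class analysis for high-dimensional discrete data. arXiv:2402.18745.

Peng, J. and Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM Journal on Optimization*, **18**(1).

Royer, M. (2017). Adaptive clustering through semidefinite programming. In *NIPS*.

Sanders, J., Proutière, A., and Yun, S.-Y. (2020). Clustering in block Markov chains. *Annals of Statistics*, **48**(6).

Stratos, K., Kim, D., Collins, M., and Hsu, D. (2014). A spectral algorithm for learning class-based n-gram models of natural language. In *UAI*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**(4).

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xing, E. P. and Jordan, M. I. (2003). On semidefinite relaxation for normalized k-cut and connections to spectral clustering. Technical report, University of California, Berkeley.

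Zhang, A. and Wang, M. (2020). Spectral state compression of Markov processes. *IEEE Transactions on Information Theory*, **66**(5).
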